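# Conditional Generative Learning from Many Small Sources: The Price of Unknown Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source conditional generative learning combines a target sample with source samples, some of which are outliers. We determine its minimax Wasserstein rate, up to logarithmic factors, for $n_0$ target observations and $T$ sources of $m$ i.i.d. observations each. We assume a given representation and a Lipschitz target conditional law. An unknown third of the sources must be close to the target, both in the conditional law and in the law of the representation. The rate depends on a resolution below which outliers can hide the target. For $m\le n_0^{1/4}$ and polynomially many sources this resolution is $1/m$, whereas arbitrary outlier batches force $m^{-1/2}$. As $T\to\infty$, with exactly reliable sources and $n_0\ge m^{12}$, it falls to $m^{-3/2}$ and no further. The last upper bound uses a polynomial obtained from the quantum algorithm for element distinctness.

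## 1 INTRODUCTION

A conditional generator describes the whole law of a response $Y\in\mathbb R^q$ given a covariate $X$. Learning one takes many observations, so it is natural to borrow data from other hospitals, regions or users. Some of these sources will be misleading.

Zhu et al. (2025) study this problem through an invariant representation $Z=R(X)\in\mathbb R^r$. With $n_0$ target observations and $n$ pooled observations, they state the rate $n^{-1/(r+q)}+n_0^{-1/r}$ when the reliable sources are known. When those sources must be selected, their bound becomes $n_0^{-1/(r+q)}$, which shows no gain from the source samples once $Z$ is available. They interpret the difference as the cost of robustness.

We ask how much of this cost is necessary. The difficult case is that of many sources, each too small to be judged alone. The structure that remains is that an outlier source is still an i.i.d. sample from *some* distribution. This restriction changes the exponents.

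The paper makes three contributions.

- We find the minimax rate, up to logarithms, for all $n_0$, $m$, $T\ge2$ and all reliability tolerances, in the model of Section 3. The cost of unknown reliability has transitions at $m=n_0^{1/4}$ and $m=n_0$.
- We obtain this by solving the problem on finite alphabets. For $m\le n_0^{1/4}$, the term $m^{-1/2}$ familiar from learning with untrusted batches becomes $1/m$.
- We show that no number of sources takes this term below order $m^{-3/2}$. That order is attained up to logarithms as $T\to\infty$, for exactly reliable sources and $n_0\ge m^{12}$.

**Notation.** Constants $c,C>0$ depend at most on $r,q$ and may change between lines. We write $a\lesssim b$ for $a\le Cb$. Put $L=\log(3n_0mT)$. We write $a\lessapprox b$ for $a\le CL^Cb$, and $a\approx b$ when this holds in both directions. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{dist}_1$ is $\ell_1$ distance. For a measure $a$ on a finite set, $af=\sum_xa(x)f(x)$.

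## 2 RELATED WORK

**Conditional distribution estimation.** Park et al. (2026) give minimax Wasserstein rates for conditional generation in one domain. Bartl and Eckstein (2025) estimate joint laws under Lipschitz conditions on their kernels. We use a standard multiscale bound for $W_1$; see Weed and Bach (2019).

**Adaptation to unknown sources.** Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) establish costs of adaptation in classification and parametric estimation. Tian et al. (2026) study contaminated multi-task learning.

**Untrusted batches.** A constant fraction of arbitrary batches of size $m$ forces error of order $m^{-1/2}$ (Qiao and Valiant, 2018; see also Jain and Orlitsky, 2020). Our target sample plays the role of the verified data of Charikar et al. (2017). We go below $m^{-1/2}$ because our outlier batches are i.i.d.

**Mean-shift contamination.** The Gaussian analogue of an i.i.d. outlier is a shifted Gaussian (Kotekal and Gao, 2025). The work closest to our estimator is Diakonikolas et al. (2025). We borrow their idea of repeatedly reducing dimension with a trace-bounded second-moment matrix. Their intermediate dimension $O(\epsilon^{-4})$ also suggests the exponent $1/6$ below. Our outliers have arbitrary covariances and may have atoms, which requires a different screening test and produces the terms $1/m$ and $m^{-3/2}$. Cross-products of two parts of a small sample appear in Kong et al. (2020).

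**Polynomial methods.** Our lower bounds use the small-range distributions of Zhandry (2012) and his extrapolation in the reciprocal of the range size, which is related to Aaronson and Shi (2004). Those arguments concern bounded polynomials. We need an inequality for polynomials that are only nonnegative (Lemma 2.7 of the supplement).

## 3 PROBLEM SET-UP

We take the representation as given, so observations are pairs $(Z,Y)\in[0,1]^r\times[0,1]^q$. We observe $n_0$ i.i.d. pairs from $P^{(0)}$ and $m$ i.i.d. pairs from each $P^{(t)}$, $t\in[T]$, where $T\ge2$. The samples are independent. Put $n=n_0+mT$.

**Assumption 1.** There is an unknown $S\subseteq[T]$ with $|S|\ge T/3$ such that, for $t\in S$,
$$d_{TV}\big(P_Z^{(t)},P_Z^{(0)}\big)\le h,\qquad \mathbb E_{P_Z^{(t)}}W_1\big(P^{(t)}_{Y|Z},P^{(0)}_{Y|Z}\big)\le h .$$
The other source laws are arbitrary.

**Assumption 2.** The map $z\mapsto P^{(0)}_{Y|Z=z}$ is 1-Lipschitz, either for $W_1$ (class W) or for $d_{TV}$ (class TV).

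These classes correspond to Assumptions 6 and 5 of Zhu et al. (2025). The first inequality in Assumption 1 is our version of invariance of the representation. We do not impose their separation condition on outliers, and our lower bounds are not claimed under it. For either class, the minimax risk is
$$\mathfrak R=\inf_{\hat G}\sup\ \mathbb E\,\mathbb E_{P_Z^{(0)}}W_1\big(P_{\hat G|Z},P^{(0)}_{Y|Z}\big).$$
The estimator may be randomized and may know $h$. By noise outsourcing, it suffices to estimate a kernel.

**Rate functions.** Put $b=r+q$ for class W, $b=q$ for class TV, and $D=\max\{b,r+2\}$. For a function $\Phi$ on $[1,\infty)$ define
$$\rho[\Phi]=\sup\{\epsilon\delta:\ 0<\epsilon,\delta\le1,\ \epsilon\le\Phi(\epsilon^{-r}\delta^{-b})\}.$$
If $\Phi(k)=\min\{\sqrt{k/n_0},\Delta\}$ with $\Delta\le1$, then
$$\rho[\Phi]=\Pi(\Delta):=\min\Big\{\Delta,\ \big(\Delta^{D-r-2}/n_0\big)^{1/D}\Big\}.\tag{1}$$
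Indeed, the constraints are $\epsilon\le\Delta$ and $\epsilon^{r+2}\delta^b\le1/n_0$. They imply $\epsilon\delta\le\Pi(\Delta)$. Equality is attained with $\epsilon=\Delta$ if $b\ge r+2$, and with $\delta=1$ otherwise.

## 4 SCREENED SPECTRAL TRANSFER

### 4.1 Estimator

First consider an alphabet $[k]$, a target law $p$ and source laws $Q_1,\dots,Q_T$. At least $T/3$ of the sources satisfy $\|Q_t-p\|_1\le\zeta$, with $\zeta$ known.

**Stage 1.** We maintain a subspace $V\subseteq\mathbb R^k$ that nearly contains $p$, starting from $V=\mathbb R^k$. While $j=\dim V$ exceeds a threshold $j_*$, we perform the following steps, each with fresh observations.

1. Choose coordinates on $V$ given by bounded features $\phi:[k]\to\mathbb R^j$ (Lemma 2.1).
2. Let $\bar\phi$ be the average of $\phi$ over a target block, and put $\psi=\phi-\bar\phi$.
3. Screen out sources with large $\|Q_t\psi\|$ (Lemma 2.2). Call the remaining set $\hat S$.
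4. Form $\hat\Sigma=T^{-1}\sum_{t\in\hat S}\hat v_t\hat v_t'^{\top}$, where $\hat v_t,\hat v_t'$ are averages of $\psi$ over two blocks of source $t$.
5. Replace $V$ by the span of $\bar\phi$ and the top $\lfloor j/4\rfloor$ left singular vectors of $\hat\Sigma$.

**Stage 2.** We fit an element of $V$ to fresh target data (Lemma 2.4).

The set $\hat S$ may contain many outliers. They contribute positive semidefinite terms to $\mathbb E\hat\Sigma$, so they cannot cancel the direction of the reliable sources. For conditional generation, we run the procedure on dyadic discretizations of $(Z,Y)$.

### 4.2 Theoretical results

Define
$$\Delta_*=\max\big\{m^{-1},\ (m^2n_0)^{-1/6},\ n_0^{-1/2}\big\},$$
$$\Phi_*(k)=\min\Big\{1,\ \sqrt{k/n_0},\ \max\Big\{\sqrt{k/(mT)},\ \big(k/(m^2T)\big)^{1/4},\ \Delta_*\Big\}\Big\}.$$

**Theorem 4.1** *For every $k\ge2$, some estimator satisfies $\mathbb E\|\hat p-p\|_1\lessapprox\Phi_*(k)+\zeta$ throughout the finite-alphabet model. For $\zeta=0$, the minimax risk is $\approx\Phi_*(k)$.*

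**Theorem 4.2** *Under Assumptions 1 and 2, for either class,*
$$\mathfrak R\approx\min\{n_0^{-1/D},\ h+\rho[\Phi_*]\}.$$
*If $b\ge r+4$, this becomes*
$$\mathfrak R\approx\min\big\{n_0^{-1/D},\ h+n^{-1/D}+\Pi(\Delta_*)\big\}.$$

**Remark 1.** Pooling a known set $S$ gives $h+n^{-1/D}$, up to logarithms. Thus, for $b\ge r+4$, the price of not knowing $S$ is $\Pi(\Delta_*)$. The three terms of $\Delta_*$ dominate for $m\le n_0^{1/4}$, $n_0^{1/4}\le m\le n_0$ and $m\ge n_0$, respectively.

**Remark 2.** Take class TV with $r=2$, $q=12$, $h=0$, $m=n_0^{1/4}$ and $T=n_0^6$. Ignoring logarithms, the rates compare as follows.

| Setting | Rate |
|---|---|
| Selection bound of Zhu et al. (2025) | $n_0^{-1/14}$ |
| Target sample alone | $n_0^{-1/12}$ |
| Arbitrary outlier batches (lower bound, see supplement) | $n_0^{-1/6}$ |
| I.i.d. outlier sources (minimax rate) | $n_0^{-1/4}$ |
| Known $S$ (upper bound) | $n_0^{-1/2}$ |

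## 5 THE LIMIT OF INFINITELY MANY SOURCES

The lower bound in Theorem 4.2 loses a power of $\log T$. The next result shows that some such loss is necessary and identifies the limiting rate.

**Theorem 5.1** *Under Assumptions 1 and 2, for either class:*

*(i) For all $n_0,m,T,h$, we have $\mathfrak R\ge c\,\Pi(m^{-3/2})$.*

*(ii) If $h=0$ and $n_0\ge m^{12}$, then $\limsup_{T\to\infty}\mathfrak R\le C\log^C(3n_0)\,\Pi(m^{-3/2})$.*

**Remark.** An outlier supported on $N$ random points has random bias $N^{-1/2}$ in each direction, which can mask a signal of that size. A sample of size $m$ exposes it through repeated values only when $N\lesssim m^2$. This explains $1/m$. With infinitely many sources we can average any polynomial of degree $m$ in the source law, including the acceptance probability of a quantum algorithm with $m/2$ queries. Such algorithms detect collisions up to $N\asymp m^3$. The estimator itself is classical.

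## 6 CONCLUSIONS

For a given invariant representation, we have determined the cost of unknown reliability up to logarithmic factors. The estimators are not neural networks, and we do not analyze the learning of $R$. The exact logarithmic factors, and the limit $T\to\infty$ for $n_0<m^{12}$, are not settled here.

---

# Supplementary Materials

## 1 OUTLINE OF THE ERROR ANALYSIS

Lemmas 2.1–2.4 give the upper bounds. They show that the dimension can be halved repeatedly at a small cost each time. Lemmas 2.5–2.8 give the lower bounds. They construct random outliers for which the law of a source batch reveals nothing, or almost nothing, about the target. Section 3 proves the finite-alphabet results and transfers them to conditional laws.

## 2 SUPPORTING LEMMAS

### 2.1 Lemmas for the upper bounds

For a positive vector $\mu$, put $\|a\|_\mu^2=\sum_xa(x)^2/\mu(x)$. This norm decreases as $\mu$ increases, and $\|a\|_1\le\|\mu\|_1^{1/2}\|a\|_\mu$. The first lemma is a variant of the change of density of Lewis (1978).

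**Lemma 2.1** *Let $\mu>0$ and $\dim V=j$. There are $\mu'\ge\mu$ with $\|\mu'\|_1=\|\mu\|_1+1$ and $\phi:[k]\to\mathbb R^j$ with $\|\phi\|^2\le j$ and $\mu'\phi\phi^\top=I$. For each $a$, the vector $a\phi$ gives the coordinates of the $\mu'$-orthogonal projection of $a$ on $V$ in an orthonormal basis.*

*Proof.* Let $f(x)\in\mathbb R^j$ list the values at $x$ of a basis of $V$. Over probability vectors $\omega$, minimize $\log\det G$, where $G=\sum_xf(x)f(x)^\top/\mu'(x)$ and $\mu'=\mu+\omega$. Put $\phi=G^{-1/2}f/\mu'$. The coordinates of $G^{-1/2}f$ form an orthonormal basis, so only the bound on $\phi$ needs proof.

The derivative of $\log\det G$ in $\omega(x)$ is $-\|\phi(x)\|^2$. Optimality therefore gives $\|\phi(x)\|^2\le\omega\|\phi\|^2\le\mu'\|\phi\|^2=j$. □

**Lemma 2.2** *Suppose $\|\psi\|^2\le N^2\tau$. Draw $x_1,\dots,x_N,x_1',\dots,x_N'$ independently from $Q$. Let $U_1$ and $U_2$ be the averages of $\langle\psi(x_i),\psi(x_l')\rangle$ and of its square over all $N^2$ pairs. Accept if $U_1\le6\tau$ and $U_2\le6N^2\tau^2$.*

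*(a) If $\|Q\psi\|^2\le\tau$ and $\|Q\psi\psi^\top\|_F\le N\tau$, the acceptance probability is at least $2/3$.*

*(b) If $\|Q\psi\|^2\ge C_1\tau$, for an absolute constant $C_1$, it is at most $1/3$.*

*Proof.* Put $s=\|Q\psi\|^2=\mathbb EU_1$ and $\sigma^2=\|Q\psi\psi^\top\|_F^2=\mathbb EU_2$. The average of a symmetric kernel $H$ over these pairs has variance at most $2N^{-1}\mathbb E\,\mathbb E[H(x,x')|x]^2+N^{-2}\mathbb EH^2$. For the squared kernel, the conditional mean lies in $[0,N^2\tau\sigma]$ and has expectation $\sigma^2$. Hence
$$\operatorname{Var}U_1\le\frac{2s\sigma}N+\frac{\sigma^2}{N^2},\qquad \operatorname{Var}U_2\le2N\tau\sigma^3+N^2\tau^2\sigma^2 .$$
In (a), $\mathbb EU_1^2\le4\tau^2$, so Markov's inequality bounds the rejection probability by $1/9+1/6$.

For (b), fix a large constant $C_2$. If $\sigma\ge C_2N\tau$, Chebyshev's inequality gives $U_2\ge\sigma^2/2>6N^2\tau^2$ with probability at least $2/3$. Otherwise $\operatorname{Var}U_1\le2C_2s\tau+C_2^2\tau^2$. For large $C_1$, we then have $U_1\ge s/2>6\tau$ with probability at least $2/3$. □

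**Lemma 2.3** *Let $\Sigma\succeq vv^\top/6$ be a $j\times j$ matrix with $\operatorname{tr}\Sigma\lesssim j\lambda$. Put $w=(\Sigma+\lambda I)^{-1}v$. Then $w^\top\Sigma w+\lambda\|w\|^2\le6$. If $V'$ is spanned by the top $\lfloor j/4\rfloor$ left singular vectors of $\Sigma+E$, then*
$$\operatorname{dist}(v,V')\lesssim\sqrt\lambda+\|Ew\|+\|E\|_F/\sqrt{j\lambda}.$$

*Proof.* We have $v^\top w=w^\top(\Sigma+\lambda I)w\ge(v^\top w)^2/6$, which gives the first claim. By Weyl's inequality, every discarded singular value is at most $8\operatorname{tr}\Sigma/j+\sqrt{8/j}\,\|E\|_F$. Now use $v=\lambda w-Ew+(\Sigma+E)w$ and $\|w\|\le\sqrt{6/\lambda}$. □

The next lemma is the Yatracos estimator (Devroye and Lugosi, 2001).

**Lemma 2.4** *Given a subspace $V$ of dimension at most $j$ and $N$ draws from $p$, some estimator satisfies $\mathbb E\|\hat p-p\|_1\le5\operatorname{dist}_1(p,V)+C\sqrt{j/N}$.*

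*Proof.* The class $\mathcal B=\{\{a>0\}:a\in V\}$ has VC dimension at most $j$. Write $\|a\|_{\mathcal B}=\max_{B\in\mathcal B}|a(B)|$. The empirical law $\tilde p$ satisfies the VC bound $\mathbb E\|\tilde p-p\|_{\mathcal B}\lesssim\sqrt{j/N}$. Let $\hat p\in V$ minimize $\|\hat p-\tilde p\|_{\mathcal B}$. For every $a\in V$,
$$\|\hat p-a\|_1\le2\|\hat p-a\|_{\mathcal B}\le4\|a-p\|_1+4\|p-\tilde p\|_{\mathcal B}.\qquad\square$$

### 2.2 Lemmas for the lower bounds

On $[k]\times\{\pm1\}$ put $p_v(i,\pm1)=(1\pm v_i)/(2k)$. The target will be $p_{\epsilon\theta}$ with $\theta\in\{\pm1\}^k$. For a measure $\pi$ on the simplex, write $\mathsf M(\pi)=\int Q^{\otimes m}\pi(dQ)$.

Let $\nu_{v,N}$ be the law of the empirical distribution of $N$ draws from $p_v$. Grouping $m$ observations by which of the $N$ draws they use gives $\mathsf M(\nu_{v,N})=M_v(1/N)$, where
$$M_v(s)=\sum_{\mathcal P}s^{m-|\mathcal P|}\prod_{i=0}^{|\mathcal P|-1}(1-is)\;p_v^{\mathcal P}.\tag{2}$$
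Here $\mathcal P$ ranges over partitions of $[m]$, and $p_v^{\mathcal P}$ assigns one independent draw from $p_v$ to each block. Thus $M_v$ is a polynomial of degree less than $m$, and $M_v(0)=p_v^{\otimes m}$. Building $\mathcal P$ one element at a time shows that, for complex $s$,
$$\|M_v(s)\|_1\le\prod_{i<m}(1+2i|s|)\le e^{m^2|s|}.\tag{3}$$

**Lemma 2.5** *If $\epsilon^2\le c/(L^5m\min\{m,\sqrt k\})$, there are probability measures $\pi_\theta$ such that $\pi_\theta(\{p_{\epsilon\theta}\})\ge0.96$ and $\|\mathsf M(\pi_\theta)-\mathsf M(\pi_{\theta'})\|_1\le1/(10T)$ for all $\theta,\theta'$.*

*Proof.* Let $J=\lceil CL\rceil$ with $C$ large, and $N_*=8J^2\lceil m\min\{m,\sqrt k\}\rceil$. Below, $N$ ranges over the integers in $[N_*,8J^2N_*]$.

*Step 1: extrapolation weights.* Every point of $[0,1/N_*]$ is within $1/(8J^2N_*)$ of a node $1/N$. For a polynomial $f$ of degree at most $J$, Markov's inequality gives $\|f'\|_\infty\le2J^2N_*\|f\|_\infty$ on this interval. Therefore $|f(0)|\le2\max_N|f(1/N)|$. By Hahn–Banach, there are weights with $\sum|c_N|\le2$ and $f(0)=\sum c_Nf(1/N)$ for all such $f$.

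Now let $M$ be any vector-valued polynomial with $\|M(s)\|_1\le3$ on the disc $|s|\le2/N_*$. Cauchy's estimates for its Taylor coefficients give
$$\Big\|M(0)-\sum_Nc_NM(1/N)\Big\|_1\lesssim2^{-J}.\tag{4}$$

*Step 2: noisy copies of the target.* We construct laws $\kappa_{v,N}$ on the simplex such that, for $v=\epsilon\theta$,
$$\Big\|p_v^{\otimes m}-\sum_Nc_N\mathsf M(\kappa_{v,N})\Big\|_1\lesssim2^{-J}.\tag{5}$$
If $k\ge m^2$, take $\kappa_{v,N}=\nu_{v,N}$ and apply (3) and (4).

If $k<m^2$, put $g=v+\sqrt{ks}\,\xi$ with $\xi$ standard normal in $\mathbb R^k$. By symmetry of $\xi$, $M(s)=\mathbb Ep_g^{\otimes m}$ is a polynomial in $s$. Cauchy–Schwarz against the uniform law gives $\|M(s)\|_1^2\le\mathbb E(1+k^{-1}\sum_ig_i\bar g_i')^m$, where $g'$ is an independent copy.

Replace $\xi_i,\xi_i'$ by $\theta_i\xi_i,\theta_i\xi_i'$ and expand. All coefficients and Gaussian moments are nonnegative, so we may replace $s$ by $|s|$ and $\binom ml$ by $m^l/l!$. The resulting Gaussian integral gives, for $|s|\le2/N_*$,
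$$\|M(s)\|_1^2\le(1-m^2|s|^2)^{-k/2}\exp\Big(\frac{m\epsilon^2}{1-m|s|}\Big)\le9 .$$
So (4) applies.

Let $\kappa_{v,N}$ be the law of $p_g$ at $s=1/N$, with $g$ replaced by $0$ when $\|g\|_\infty>1$. To bound the effect of this replacement, note that $1\le\|p_g\|_1^m\le\exp(\frac mk\sum_i(|g_i|-1)_+)$. Since $m\le N/2$ and $\epsilon\le1/2$,
$$\mathbb E\big[e^{(m/k)(|g_i|-1)};|g_i|>1\big]\le\mathbb Ee^{(N/2k)(\sqrt{k/N}|\xi_i|-1/2)}\le2e^{-N/(8k)}\le2e^{-J^2}.$$
The replacement thus changes $M(1/N)$ by $O(ke^{-J^2})=O(2^{-J})$. This proves (5).

*Step 3: the noise hides $\theta$.* Let $\Lambda$ be the likelihood ratio of $v=\epsilon\theta$ to $v=0$, computed for the $N$ draws or for the untruncated vector $g$. Under either law, $\log\Lambda$ is sub-Gaussian with mean and variance proxy $O(N\epsilon^2)$. For small $c$, $N\epsilon^2$ is an arbitrarily small multiple of $1/J$. Hence $|\Lambda-1|\le0.01$ outside an event of probability $2^{-J}$ under both laws. It follows that
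$$\kappa_{\epsilon\theta,N}-\kappa_{0,N}=\sigma_{\theta,N}+\sigma'_{\theta,N},\qquad|\sigma_{\theta,N}|\le0.01\,\kappa_{0,N},\qquad\|\sigma'_{\theta,N}\|_1\lesssim2^{-J}.\tag{6}$$

*Step 4: cancellation.* Define
$$\tilde\pi_\theta=\delta_{p_{\epsilon\theta}}+\sum_N\big(0.01|c_N|\,\kappa_{0,N}-c_N\sigma_{\theta,N}\big).$$
Each summand is a nonnegative measure, and the total mass lies in $[1,1.04]$. By (5) and (6), $\mathsf M(\tilde\pi_\theta)$ is within $O(2^{-J})$ of $\sum_N(0.01|c_N|+c_N)\mathsf M(\kappa_{0,N})$, which does not depend on $\theta$. Normalizing $\tilde\pi_\theta$ completes the proof. □

Exact cancellation requires a finer extrapolation bound.

**Lemma 2.6** *Let $A\ge64$ and $H=Am^3$, and let $N\ge\sqrt{AH}$ be an integer. Every polynomial $f$ of degree at most $m$ satisfies*
$$\max_{0\le s\le1/N}|f(s)|\le e^{E(N)}\max_{i\in[N]}|f(1/i)|,\qquad E(N)=52/A+\pi\sqrt{H/N}.$$

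*Proof.* For $0\le j\le m$, put $x_j=1/N+j^2/H$ and $s_j=1/\lfloor1/x_j\rfloor$. Write $Hs_j=t^2+j^2+d_j$, where $t^2=H/N$. Then $d_0=0$ and
$$0\le d_j\le2Hx_j^2\le\tfrac4A(1+j^2/m).$$
For $i\ne j$, the ratio $|d_i-d_j|/|i^2-j^2|$ is at most $8/A$, so the nodes are distinct. The sum of these ratios over $j\neq i$ is at most $\frac4A(5+4i^2/m)$. This uses $\max(i,j)^2\le i^2+|i^2-j^2|$ and $\sum_{j\ne i}|i^2-j^2|^{-1}\le4$. Also $\sum_{j\ge1}d_j/j^2\le12/A$.

On $[0,1/N]$, the Lagrange basis polynomials for the nodes $s_j$ therefore satisfy
$$|\ell_i(s)|\le e^{52/A+32i^2/(Am)}\prod_{j\ne i}\frac{t^2+j^2}{|j^2-i^2|}.$$
For $i=0$, the product is $B=\prod_{j=1}^m(1+t^2/j^2)\le\sinh(\pi t)/(\pi t)$. For $i\ge1$, it equals
$$B\,\frac{2t^2}{t^2+i^2}\,\frac{(m!)^2}{(m+i)!(m-i)!}\le B\,\frac{2t^2}{t^2+i^2}\,e^{-i^2/(2m)}.$$
Since $1+\sum_{i\ge1}2t^2/(t^2+i^2)=\pi t\coth(\pi t)$, we obtain $\sum_i|\ell_i(s)|\le e^{52/A}\cosh(\pi t)$. □

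**Lemma 2.7** *If $\epsilon\le cm^{-3/2}$, there are probability measures $\pi_\theta$ with $\pi_\theta(\{p_{\epsilon\theta}\})\ge0.96$ such that $\mathsf M(\pi_\theta)$ does not depend on $\theta$.*

*Proof.* Take $A$ large and $H=Am^3$. Let $N_0$ be the power of 3 in $[AH,3AH)$. Fix $\theta$. We first show that every $F(Q)=\langle f,Q^{\otimes m}\rangle$ that is nonnegative on the simplex satisfies
$$F(p_{\epsilon\theta})\le1.04\max_{i\in[N_0]}\int F\,d\nu_{0,i}.\tag{7}$$

By homogeneity, it suffices to assume that the maximum is at most 1 and prove $F(p_{\epsilon\theta})\le1.04$. Let $f_\beta(s)=\langle f,M_{\theta\tanh\beta}(s)\rangle$, a polynomial of degree less than $m$ by (2). Put $\varphi(N,\beta)=\log\max_{i\in[N]}f_\beta(1/i)$.

The likelihood ratio of $i$ draws from $p_{\theta\tanh\beta}$ to uniform draws is $e^{\beta\Xi}/\cosh^i\beta$, where $\Xi$ is a sum of $i$ signs. So $f_\beta(1/i)=\mathbb E[e^{\beta\Xi}F]/\cosh^i\beta$ under uniform draws. For $N\le N_0$ and $\beta\ge0$, this gives
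$$\varphi(N,\beta)\le N\beta,\qquad\varphi(N,\beta)\le N\beta^2+\tfrac12\varphi(N,2\beta).\tag{8}$$
The first bound uses $\Xi\le N$. The second uses $\mathbb E[e^{\beta\Xi}F]^2\le\mathbb EF\cdot\mathbb E[e^{2\beta\Xi}F]$ and $\log\cosh2\beta\le2\beta^2$.

Let $\beta=\operatorname{artanh}\epsilon$, $\beta_l=2^l\beta$ and $N_l=3^{-l}N_0$. Let $I$ be the last index with $N_I\ge\sqrt{AH}$. Lemma 2.6 gives $\log f_\beta(0)\le E(N_0)+\varphi(N_0,\beta)$. Together with (8), it also gives, for $l<I$,
$$\varphi(N_l,\beta_l)\le N_l\beta_l^2+\tfrac12E(N_{l+1})+\tfrac12\varphi(N_{l+1},\beta_{l+1}).$$
Iterate, and use the first bound in (8) at $l=I$:
$$\log F(p_{\epsilon\theta})\le\frac{104}A+\frac\pi{\sqrt A}\sum_{l\ge0}\Big(\frac{\sqrt3}2\Big)^l+N_0\beta^2\sum_{l\ge0}\Big(\frac23\Big)^l+3\sqrt{AH}\,\beta .$$
For $\beta\le A^{-2}m^{-3/2}$, the right side is $O(A^{-1/2})$. This proves (7).

Let $\mathcal C$ be the convex cone generated by the tensors $Q^{\otimes m}$. It is closed. Let $\mathcal M$ be the convex hull of the $\mathsf M(\nu_{0,i})$, $i\in[N_0]$. The compact convex set $1.04\,\mathcal M-p_{\epsilon\theta}^{\otimes m}$ meets $\mathcal C$, since a strictly separating functional would contradict (7).

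Thus some $M\in\mathcal M$ equals $\mathsf M(\pi_\theta)$ with $\pi_\theta(\{p_{\epsilon\theta}\})\ge1/1.04$. Permutations of the alphabet fix $M$ and can carry $p_{\epsilon\theta}$ to any $p_{\epsilon\theta'}$. So the same $M$ serves every $\theta$. □

**Lemma 2.8** *Let $\epsilon\le1/2$ and $n_0\epsilon^2\le k/20$. Suppose that one of the following holds:*

*(a) $k=1$, or $T\min\{m\epsilon^2,m^2\epsilon^4\}\le k/20$;*

*(b) the hypothesis of Lemma 2.5 or of Lemma 2.7.*

*Then every estimator of $\theta$ has expected Hamming error at least $k/10$ for some target $p_{\epsilon\theta}$ and some sources, at least $T/3$ of which equal the target.*

*Proof.* Draw $\theta$ uniformly. If its mutual information with the data is at most $k/10$, coordinatewise Fano's inequality gives expected Hamming error at least $k/4$. The target sample contributes at most $n_0\epsilon^2\le k/20$ to this information.

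For (a), pair the sources. Within each pair assign $p_{\epsilon\theta}$ and $p_{-\epsilon\theta}$ in random order, and make a leftover source uniform. There are $\lfloor T/2\rfloor\ge T/3$ reliable sources. If $k=1$, the law of the source data does not depend on $\theta$. In general, the bound $\mathrm{KL}\le\log(1+\chi^2)$ shows that the divergence of a pair from the uniform law is at most
$$\log\frac{(1+\epsilon^2)^{2m}+(1-\epsilon^2)^{2m}}2\le\log\cosh(2m\epsilon^2)\le2\min\{m\epsilon^2,m^2\epsilon^4\}.$$
So the sources contribute at most $k/20$.

For (b), draw the source laws independently from $\pi_\theta$. The source data are within total variation $1/20$ of a law independent of $\theta$. By Markov's inequality, fewer than $T/3$ sources are reliable with probability at most $0.06$. The error contributed by admissible configurations is therefore at least $(0.25-0.05-0.06)k\ge k/10$. □

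## 3 PROOFS OF THE THEOREMS

### 3.1 Proof of Theorem 4.1

**Reduction.** Let $\Psi$ be the inner maximum in $\Phi_*(k)$. The empirical target law has risk $O(\min\{1,\sqrt{k/n_0}\})$. It therefore suffices to attain $\Psi+\zeta$, up to logarithms, when $k\le mT$.

Put $m'=\min\{m,n_0,\lfloor mT/(2k)\rfloor\}$. If $m'\le CL^2$, then $\Psi\gtrsim L^{-2}$ and there is nothing to prove. Otherwise split each source into $\lfloor m/m'\rfloor$ sources of size $m'$. This preserves the reliable fraction and produces at least $k$ sources. If $m'<m$, the new value of $\Psi$ is at most $m'^{-1/2}\lesssim n_0^{-1/2}+\sqrt{k/(mT)}$. Keeping the original $L$, we may thus assume
$$CL^2\le m\le n_0,\qquad T\ge k .$$

**Parameters.** Stage 1 has at most $\log_2k\le2L$ rounds. Use source blocks of size $m_1\asymp m/L^2$ and target blocks of size $n_1\asymp n_0/L$. Set $j_*=4\lceil(n_0/m)^{2/3}\rceil$ and
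$$\lambda=C\Big(\zeta^2+\frac1{m_1^2}+\frac1{m_1\sqrt{j_*}}+\frac L{n_1}+\frac{\sqrt{k/T}}{m_1}\Big)\lessapprox(\Psi+\zeta)^2 .$$
Let $\bar Q$ be the average of all source laws and $\bar p$ the average of the reliable ones. Then $\bar p\le3\bar Q$ and $\|\bar p-p\|_1\le\zeta$.

Pool $\lceil CL\rceil$ observations from each source. Initialize $\mu$ as twice their empirical law plus $1/k$. Since $T\ge k$, Chernoff's bound gives $\mu\ge\bar Q$ except with probability $e^{-10L}$. Each round updates $\mu$ by Lemma 2.1.

**Screening.** Fix a round and put $v_t=Q_t\psi$. The bounded-differences inequality gives $\|\bar\phi-p\phi\|\lesssim\sqrt{jL/n_1}$ except with probability $e^{-10L}$. For reliable $t$, we then have $\|v_t\|^2\lesssim j(\zeta^2+L/n_1)$. Moreover $Q_t\le3\mu+|Q_t-\bar p|$, so
$$\|Q_t\psi\psi^\top\|_F\le\|Q_t\phi\phi^\top\|_F+\|v_t\|^2\le3\sqrt j+2\zeta j+\|v_t\|^2 .$$
Also $\|\psi\|^2\le4j$. Hence Lemma 2.2 applies with $N=m_1$ and $\tau=j\lambda$, and reliable sources satisfy its part (a).

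Define $\hat S$ by a majority vote over $O(L)$ independent tests per source. Except with probability $e^{-10L}$, it contains every reliable source, and $\|v_t\|^2\le C_1j\lambda$ for all $t\in\hat S$.

**Spectral step.** Condition on these events. The matrix $\Sigma=\mathbb E\hat\Sigma=T^{-1}\sum_{\hat S}v_tv_t^\top$ satisfies
$$\operatorname{tr}\Sigma\le C_1j\lambda,\qquad\Sigma\succeq vv^\top/3,\qquad v=\bar p\psi .$$
For $t\in\hat S$, we have $\mathbb E\|\hat v_t\|^2\le B:=Cj(\lambda+1/m_1)$. Put $E=\hat\Sigma-\Sigma$. The vector $w$ of Lemma 2.3 does not depend on the blocks used in $\hat\Sigma$. Independence and $\bar Q\phi\phi^\top\preceq I$ therefore give
$$\mathbb E\|E\|_F^2\le\frac{B^2}T,\qquad\mathbb E\|Ew\|^2\le\frac BT\Big(w^\top\Sigma w+\frac{\|w\|^2}{m_1}\Big)\lesssim\frac{j(\lambda+1/m_1)^2}{T\lambda}.$$
Our choice of $\lambda$ ensures $\sqrt{j/T}\,(\lambda+1/m_1)\le2\lambda$. Lemma 2.3 now yields $\mathbb E\operatorname{dist}(v,V')\lesssim\sqrt\lambda$.

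Since $\bar p\phi=v+\bar\phi$, each round increases the $\|\cdot\|_\mu$ distance from $\bar p$ to $V$ by $O(\sqrt\lambda)$ in expectation. The new dimension is at most $j/4+1\le j/2$. At the end $\|\mu\|_1\lesssim L$. The failure events have total probability $O(1/n_0)$, and $\operatorname{dist}_1(p,V)\le1$ always. Hence $\mathbb E\operatorname{dist}_1(p,V)\lesssim L^{3/2}\sqrt\lambda$. Lemma 2.4 adds $O(\sqrt{j_*/n_1})\lessapprox(m^2n_0)^{-1/6}$, which proves the upper bound.

**Lower bound.** We claim the following.

(∗) For every real $K\ge1$ there is $k_0\in[1,K]$ such that Lemma 2.8 applies to every integer $k\in[k_0/4,k_0]$ and every $\epsilon\le cL^{-5/2}\Phi_*(K)$.

The choice of $k_0$ depends on the largest term in the inner maximum of $\Phi_*(K)$.

- For $\sqrt{K/(mT)}$, $(K/(m^2T))^{1/4}$ or $1/m$, take $k_0=K$.
- For $n_0^{-1/2}$, take $k_0=1$.
- For $(m^2n_0)^{-1/6}$, we have $m\le n_0$. Take $k_0=\min\{K,(n_0/m)^{2/3}\}$, so that $\Phi_*(K)^2=k_0/n_0\le1/(m\sqrt{k_0})$.

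Apply (∗) with $K$ equal to half the alphabet size. The distance $\|p_{\epsilon\theta}-p_{\epsilon\theta'}\|_1$ is $2\epsilon/k$ times the Hamming distance. Decoding an estimator to the nearest $p_{\epsilon\theta}$ therefore gives risk $\gtrsim\epsilon$. □

### 3.2 Proof of Theorem 4.2

**Upper bound.** Write $\rho=\rho[\Phi_*]$. Then $\rho\ge n_0^{-1/2}$, and we may assume $\rho\le1/2$. Let $J$ be the largest integer with $2^{-J}\ge2\rho$.

Let $\mathsf D_l$ be unbiased random rounding of each coordinate of $Y$ to the grid $2^{-l}\mathbb Z$. For laws $K,K'$ on the cube,
$$\|\mathsf D_l(K-K')\|_1\lesssim2^lW_1(K,K'),\qquad W_1(K,K')\lesssim2^{-J}+\sum_{l=0}^J2^{-l}\|\mathsf D_l(K-K')\|_1.\tag{9}$$
The first bound holds because the rounding law is $O(2^l)$-Lipschitz in $y$. For the second, telescope the multilinear interpolants of a 1-Lipschitz function that vanishes at $0$. The increment at level $l$ is $O(2^{-l})$ and is multilinear on the cells of that level, so rounding preserves its integral.

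Fix $l\le J$. Put $\delta=2^{-l}$ and $\epsilon=2\rho/\delta$. The definition of $\rho$ gives $\Phi_*(\epsilon^{-r}\delta^{-b})<\epsilon$. Set
$$u=\epsilon\delta\ \text{ for class W},\qquad u=\epsilon\ \text{ for class TV},\qquad\text{so that }u^{-r}\delta^{-q}=\epsilon^{-r}\delta^{-b}.\tag{10}$$
Partition $[0,1]^r$ into $\lceil1/u\rceil^r$ equal cubes. Record the cube containing $Z$ and the rounded $Y$. This alphabet has size $O(\epsilon^{-r}\delta^{-b})$. By Assumption 1 and (9), reliable sources are within $\zeta\lesssim h/\delta$ of the target on it.

Theorem 4.1 estimates the discretized joint law with error $\lessapprox\epsilon+h/\delta$. Projecting onto the simplex costs at most a factor 2. Passing to conditional laws, averaged under the target marginal, costs at most another factor 2. Within a cube, $\mathsf D_lP^{(0)}_{Y|Z=z}$ varies by $O(\epsilon)$ in $\ell_1$. We obtain $\hat K_l(z)$ with
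$$2^{-l}\,\mathbb E\big\|\hat K_l(Z)-\mathsf D_lP^{(0)}_{Y|Z}\big\|_1\lessapprox\rho+h .$$

For each $z$, choose a law $K$ minimizing $\sum_l2^{-l}\|\mathsf D_lK-\hat K_l(z)\|_1$. Only finitely many distinct minimizations occur. By (9), this kernel has risk $\lessapprox\rho+h$. The same argument with empirical target laws and $\Phi(k)=\min\{1,\sqrt{k/n_0}\}$ gives risk $\lessapprox\Pi(1)=n_0^{-1/D}$.

**Lower bound.** Take $(\epsilon,\delta)$ feasible for $\rho[\Phi_*]$, and define $u$ by (10). Apply (∗) with $K=u^{-r}\delta^{-q}$. Put $k_Z=\lfloor\min\{k_0,u^{-r}\}\rfloor$ and $k_Y=\lfloor\min\{k_0/k_Z,\delta^{-q}\}\rfloor$. Then $k=k_Zk_Y\in[k_0/4,k_0]$.

Choose $k_Z$ points $z_a$ that are $u$-separated. Choose $k_Y$ disjoint pairs $y_{i,\pm}$ of adjacent points in the grid of spacing $\delta/4$. Identify the symbol $((a,i),\pm1)$ with $(z_a,y_{i,\pm})$.

For $\epsilon'\le\epsilon$, the conditional law of $p_{\epsilon'\theta}$ extends to every $z$ by giving $y_{i,\pm}$ the mass
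$$\frac1{2k_Y}\Big(1\pm\epsilon'\sum_a\theta_{ai}\big(1-2\|z-z_a\|/u\big)_+\Big).$$
This kernel is $(\epsilon'/u)$-Lipschitz in total variation and $(\epsilon'\delta/(4u))$-Lipschitz in $W_1$. So it belongs to the chosen class.

At $z_a$, the $W_1$ distance between two such laws is at least $\epsilon'\delta/(4k_Y)$ times the Hamming distance between their rows $\theta_{a\cdot}$. Decode each row to the nearest law. Lemma 2.8 with $\epsilon'=cL^{-5/2}\epsilon$ gives $\mathfrak R\gtrsim\epsilon'\delta$. Hence $\rho[\Phi_*]\lessapprox\mathfrak R$.

For the term $h$, take a pair attaining $\Pi(1)$ in (1), with $k_0=K$ and $\epsilon'=c\min\{\epsilon,h/\delta\}$. Make every source uniform on the alphabet. All sources are then reliable and carry no information about $\theta$. The Fano argument of Lemma 2.8 gives $\mathfrak R\gtrsim\min\{n_0^{-1/D},h\}$. Together these bounds prove the first formula.

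**Explicit form.** The quantity $\rho[\Phi_*]$ is the maximum of three values, one for each term of the inner maximum. By (1), the first is $\max\{n_0,mT\}^{-1/D}\asymp n^{-1/D}$ and the third is $\Pi(\Delta_*)$.

The constraints for the second are $\epsilon^{r+2}\delta^b\le1/n_0$ and $\epsilon^{r+4}\delta^b\le1/(m^2T)$. If $b\ge r+4$, they imply $(\epsilon\delta)^b\le1/\max\{n_0,mT\}$. So the second value is at most the first. □

**Remark.** Suppose outlier batches may have any joint law, and let $m\epsilon^2\le c/L$. Step 3 of Lemma 2.5 gives $p_{\epsilon\theta}^{\otimes m}-p_0^{\otimes m}=\sigma+\sigma'$ as in (6). Outlier batches with law proportional to $0.01p_0^{\otimes m}-\sigma$ then hide $\theta$. The embedding above gives the lower bound $\Pi(m^{-1/2})$, up to logarithms, used in Remark 2. This is the mechanism of Qiao and Valiant (2018).

### 3.3 Proof of Theorem 5.1

Put $\Phi_\infty(k)=\min\{\sqrt{k/n_0},m^{-3/2}\}$, so that $\rho[\Phi_\infty]=\Pi(m^{-3/2})$ by (1).

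For (i), repeat the embedding of Section 3.2 with $\Phi_\infty$, $k_0=K$ and $\epsilon'=c\epsilon$. Lemma 2.8 applies through Lemma 2.7, with no logarithmic loss.

For (ii), we use the following published result.

**Fact** (Ambainis, 2007; Childs and Eisenberg, 2005; Magniez et al., 2011). *For any relation on a finite alphabet, there is a quantum algorithm that makes at most $CN^{2/3}$ queries to $x_1,\dots,x_{2N}$ and behaves as follows. It always accepts if no two entries are related, and otherwise accepts with probability at most $1/3$. The constant is absolute.*

By the polynomial method (Beals et al., 2001; Aaronson and Shi, 2004), the acceptance probability is a polynomial in the indicators $\mathbf 1\{x_i=x\}$, of degree at most twice the number of queries. Its expectation under i.i.d. draws from $Q$ is therefore a polynomial $a(Q)\in[0,1]$ of degree $O(N^{2/3})$.

**Subspace for an exact batch law.** Fix $k\ge2$. For a mixture $M$, let $\mathcal K(M)$ consist of all $p$ such that $M=\mathsf M(\pi)$ for some probability measure $\pi$ with $\pi(\{p\})\ge1/3$. We construct a subspace $V_M$ of dimension $O(m^9)$ such that
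$$\operatorname{dist}_1(p,V_M)\le\gamma:=C\log^3(3km)\,m^{-3/2}\quad\text{for all }p\in\mathcal K(M).\tag{11}$$
This is trivial for bounded $m$. Otherwise put $J=\lceil8\log m\rceil$, and choose $N\asymp(m/\log m)^{3/2}$ so that $J\deg a+2\le m$.

Start with $V=\mathbb R^k$, and let $\mu$ be the one-point marginal of $M$ plus $1/k$. Every $p\in\mathcal K(M)$ satisfies $p\le3\mu$. While $j=\dim V>36JN^6$, update $\mu$ and obtain $\phi$ by Lemma 2.1. Put $\tau=j/N^2$. Call $x,x'$ related if $|\langle\phi(x),\phi(x')\rangle|>\tau$, and let $a$ be the polynomial for this relation.

For $p\in\mathcal K(M)$, we have $\mathbb E_{p\otimes p}\langle\phi,\phi'\rangle^2\le9j$. Markov's inequality and a union bound over pairs give $a(p)\ge1-18N^6/j$. Hence $a(p)^J\ge1/2$.

If a sample has no related pair, the test of Lemma 2.2 with $\psi=\phi$ accepts it. So whenever $\|Q\phi\|^2\ge C_1\tau$, a related pair occurs with probability at least $2/3$. In that case $a(Q)\le2/3$ and $a(Q)^J\le m^{-3}$. Since $\|Q\phi\|^2\le j$, we conclude that $a(Q)^J\|Q\phi\|^2\lesssim j/N^2$ for every $Q$.

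Now define
$$\Sigma=\int a(Q)^J\,(Q\phi)(Q\phi)^\top\,\pi(dQ).$$
The integrand has degree at most $m$, so $\Sigma$ depends only on $M=\mathsf M(\pi)$. The preceding bounds give $\operatorname{tr}\Sigma\lesssim j/N^2$, and $\Sigma\succeq(p\phi)(p\phi)^\top/6$ for every $p\in\mathcal K(M)$.

Replace $V$ by the subspace of Lemma 2.3 with $E=0$. This increases the $\|\cdot\|_\mu$ distance of each such $p$ from $V$ by $O(1/N)$. There are at most $\log_2k$ rounds, and finally $\|\mu\|_1\le2+\log_2k$. This proves (11).

**Estimating the batch law.** The set $\{(M,p):p\in\mathcal K(M)\}$ is compact. So each mixture $M$ has a neighbourhood in which $V_M$ satisfies (11) with $2\gamma$. Take a finite cover of the mixtures by such neighbourhoods, and a Lebesgue number $\omega>0$ for it.

When $h=0$, the target belongs to $\mathcal K(M_T)$, where $M_T=T^{-1}\sum_tQ_t^{\otimes m}$. The empirical law $\hat M$ of the $T$ batches satisfies $\mathbb E\|\hat M-M_T\|_1\le\sqrt{k^m/T}$. Project $\hat M$ onto the mixtures, and select a neighbourhood containing the $\omega$-ball around the projection. As $T\to\infty$, its subspace is within $2\gamma$ of the target with probability tending to one, uniformly over the model. Lemma 2.4 then gives
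$$\limsup_{T\to\infty}\ \sup\ \mathbb E\|\hat p-p\|_1\lesssim\gamma+\sqrt{m^9/n_0}\lesssim\gamma,$$
because $n_0\ge m^{12}$.

Using the empirical target law when its bound is smaller, we attain $\log^3(3km)\,\Phi_\infty(k)$ up to a constant. Finally, apply the upper-bound reduction of Section 3.2 with $\Phi_\infty$. It uses $O(\log(3n_0))$ alphabets of size at most $Cn_0^C$, none of which depends on $T$. This proves (ii). □
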